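# Private Memory and Mistake-Independent Selection in Supermodular Games

Claude

*Autonomous unpublished manuscript*

We study Canning's learning model, in which pools of $n$ agents are matched at random and each agent best replies to his own last $k$ observations. For almost every finite supermodular game, with linearly ordered actions and any number of players, average behavior is close to a single strict equilibrium once $n$ and $k$ are large. This equilibrium does not depend on how agents err. Mistakes may depend on the whole history, provided that their probability is at most a small constant $c$ and that a fixed number of agents give each action probability at least $e^{-cn}$. The constants depend on the game, and the exponential order of the lower bound cannot be improved. The equilibrium is determined by a minimum relative entropy problem for the matching and is unaffected by strictly dominated actions. In $2\times2$ coordination games a strictly risk dominant equilibrium is selected. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

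## 1. Introduction

Canning [3] showed that when agents have bounded memories and occasionally err, the time average of their behavior has a limit that is independent of the starting point. He left the identification of this limit open, and observed that it can depend on the distribution of mistakes. His leading application was a randomly matched population in which each agent remembers only his own recent encounters. For this model he raised the question of what happens when memories are long and agents are many.

Kandori, Mailath, and Rob [11], Young [23], and Kandori and Rob [12] identified the limit in models where agents draw on a common record of play, by counting the mistakes needed to pass between equilibria. Their answers are open to two objections. Bergin and Lipman [1] showed that any long run outcome of the model without mistakes can be selected if mistake rates vary with the state. Kim and Wong [13] showed that the selection can be changed at will by adding strictly dominated strategies. The prediction thus rests on the part of behavior about which we know least.

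We answer Canning's question for almost all supermodular games, and find that in his model both objections lose their force. One equilibrium is selected for all large $n$ and $k$, whatever their relative size. It is the same for every specification of mistakes whose probabilities lie between $e^{-cn}$ and a constant $c$. Mistakes need not vanish, they may be correlated and history dependent, and they may be exponentially more likely in one direction than in the other.

The reason is that private memory gives the population a second way of changing equilibrium. A few agents who happen to meet each other repeatedly can sustain a new convention. By happening to meet the same outsiders they can teach it to others. Mistakes are needed only to start such a group, and the number required does not grow with $n$. The rest is done by luck in the matching, whose probability is a matter of combinatorics. The main work is to show that frequent and badly placed mistakes offer no appreciably cheaper route.

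Earlier robustness results are of three kinds. Blume [2] and Sandholm [20] give conditions on the noise, or on payoffs, under which selection in two action games is invariant. A second group of results uses contagion. Lee, Szeidl, and Valentinyi [14] show that risk dominance survives state dependent mutations in large local interaction systems, and Oyama, Sandholm, and Tercieux [17] obtain deterministic selection when enough agents use small samples. Closest in spirit are Fudenberg and Imhof [8] and Sandholm [21]. In their two action imitation models, mutants or committed agents merely prevent absorption, and the randomness of imitation selects. We borrow this division of labor. Matching noise is also studied by Robson and Vega-Redondo [19], Miękisz [15], and Ellison, Fudenberg, and Imhof [5], but there it acts through realized payoffs.

We know of no earlier result giving a mistake-independent selection for generic supermodular games. In this class even the global games selection can depend on the noise (Frankel, Morris, and Pauzner [6]). Our proof follows the outline of Freidlin and Wentzell [7]. Large population results such as those of Sandholm and Staudigl [22] do not apply, since our process need not be Markov, the dimension of its state grows with $k$, and its choice probabilities are not bounded away from zero.

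Section 2 describes the model, Section 3 defines the selected equilibrium, and Section 4 gives the main theorem. Section 5 contains applications. Proofs are in the Appendix.

## 2. Learning from Personal Experience

Let $\Gamma$ be a finite game with $d\ge2$ players and action sets $S_i$. For each player there is a pool of $n$ agents. In each period every agent chooses an action, and the agents are divided into $n$ groups with one member from each pool.

*Assumption 1.* The grouping is uniformly distributed, and is independent of the current actions and of the past.

An agent observes the profile of actions of the other members of his group. His *memory* consists of his last $k$ observations, and his *belief* is their empirical distribution. Initial memories are arbitrary. A play is a *mistake* if it is not a best reply to the agent's belief.

Think of the actions of a period as being drawn one at a time in a fixed order. The probabilities below are conditional on all earlier actions and groupings. The parameters are $c>0$ and an integer $N$.

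*Assumption 2.* In each pool, all agents outside a fixed set of size at most $cn$ are *ordinary*. An ordinary agent makes a mistake with probability at most $c$.

*Assumption 3.* In each pool there are $N$ fixed ordinary agents who give every action probability at least $e^{-cn}$.

Nothing else is assumed about mistakes, about tie breaking, or about the agents who are not ordinary. In the model of [3, Section 6] agents tremble independently with probability $p$ to a fixed distribution. If that distribution has full support and $0<p\le c$, the assumptions hold for large $n$.

We say that $\Gamma$ *selects* the strict equilibrium $s^*$ if there are $c>0$ and $N$ with the following property. Take any $n,k\ge N$, any initial memories, and any behavior satisfying Assumptions 1–3. Then, with probability one, for every $i$ and every agent in pool $i$,

$$\limsup_{t\to\infty}\frac1t\,\#\{r<t:\ s_i^*\text{ is not his unique best reply in period }r\}\le e^{-ck}.$$

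The long run share of plays that differ from $s^*$ is then at most the share of mistakes plus $e^{-ck}$.

Put $R_i^0=S_i$, and let $R_i^{j+1}$ be the set of best replies to beliefs on $R^j_{-i}$. These sets decrease to limits $R_i$, the actions that survive iterated strict dominance. The restriction of $\Gamma$ to $R=\prod_iR_i$ is its *reduced game*.

## 3. The Cost of Changing Equilibrium

A game $G$ with action sets $\{1,\dots,m_i\}$ is *supermodular* if, for $a>a'$, the difference $u_i(a,b)-u_i(a',b)$ is nondecreasing in the opponents' profile $b$. It has *no ties* if this difference is never zero. We scale payoffs so that each such difference varies by at most one. Profiles are ordered coordinatewise, and $e<f$ means $e\le f$ and $e\ne f$.

Let $\mathcal C$ be the set of supermodular games without ties in which the lowest profile $\underline e$ and the highest profile $\bar e$ are equilibria. A supermodular reduced game without ties lies in $\mathcal C$, because its extreme actions are best replies to some belief, and hence to the extreme profiles (compare Milgrom and Roberts [16]).

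Fix $G\in\mathcal C$. Let $\mathcal E$ be its set of pure equilibria, all of which are strict, and let $BR$ be its pure best reply map, which is nondecreasing. If $BR(M)\ge M$, iterating $BR$ from $M$ leads to the least equilibrium above $M$, written $M^+$. In particular $(e\vee f)^+$ is defined for $e,f\in\mathcal E$.

An action $a$ is *supported* by a belief $\beta$ if $u_i(a,\beta)\ge u_i(a',\beta)$ for all $a'<a$.

Measure time in units of $k$ periods. A *plan* from $e\in\mathcal E$ describes a run of luck in the matching. It consists of:

- a finite set of *types* for each pool $i$, with positive masses $\mu_i$ summing to one, some types being designated as *seeds*;
- an action $a_\tau(t)$ for each type $\tau$;
- a distribution $\rho_t$ on $d$-tuples of types, with marginals $\mu_1,\dots,\mu_d$.

Here $a_\tau$ and $\rho$ are right continuous step functions on a bounded interval $[0,\bar t)$, with $\bar t\ge1$. For a type $\tau$ of pool $i$ and $t\ge0$, let $o_\tau(t)$ be the distribution of the other members' actions when a group is drawn from $\rho_t$ conditional on $\tau$. For $t<0$, let $o_\tau(t)$ be the atom on $\bar e_{-i}$ if $\tau$ is a seed, and on $e_{-i}$ otherwise. We require that $a_\tau(t)$ always be supported by

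$$\beta_\tau(t)=\int_{t-1}^t o_\tau(s)\,ds .$$

Writing $\mu$ for the product of the $\mu_i$, the *cost* of the plan is

$$\int_0^{\bar t} I(\rho_t)\,dt,\qquad I(\rho)=\sum_\sigma\rho(\sigma)\log\frac{\rho(\sigma)}{\mu(\sigma)} .$$

For equilibria $e<f$, an *ascent* from $e$ to $f$ is a plan from $e$ whose actions are at least $e$ throughout, and at least $f$ during the last unit of time. Define

$$V(e,f)=\lim_{z\downarrow0}\ \inf\{\text{cost of an ascent from $e$ to $f$ with seed mass at most $z$ in each pool}\}.$$

For $e>f$, define $V(e,f)$ in the same way after reversing the order of every action set. Mistakes appear nowhere in this definition.

Let $G^\theta$ be the game with payoffs $u_i(a,b)+\theta a$, and let $V_\theta$ be its costs. For small $|\theta|$ it lies in $\mathcal C$ and has the same equilibria as $G$.

**LEMMA 1.** *Let $e<f$ be equilibria of $G\in\mathcal C$.*

(i) $0<V(e,f)<\infty$.

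(ii) *If $0\le x\le1$, and $G^x\in\mathcal C$ has the same equilibria as $G$, then $V_x(e,f)\le(1-x)V(e,f)$.*

(iii) *If $g\in\mathcal E$, $g\ge e$, and $g\not\ge f$, then $V(g,(g\vee f)^+)\le V(e,f)$.*

*Proof.* See Appendix.

Draw an edge of weight $V(e,f)$ from $e$ to $f$ whenever these are distinct comparable equilibria. An *$e$-tree* is a spanning tree with all edges directed toward $e$. Let $\mathcal S(G)$ be the set of equilibria $e$ for which the least weight of an $e$-tree is smallest.

**LEMMA 2.** *Let $G,G'\in\mathcal C$ have the same equilibria and costs $V,V'$. Suppose $V'(e,f)<V(e,f)$ for $e<f$, and $V'(e,f)\ge V(e,f)$ for $e>f$. Then $a\le a'$ for all $a\in\mathcal S(G)$ and $a'\in\mathcal S(G')$.*

*Proof.* See Appendix.

Call $G\in\mathcal C$ *regular* if there is an equilibrium $e^*(G)$ such that $\mathcal S(G^\theta)=\{e^*(G)\}$ for all $\theta$ near zero.

**THEOREM 3.** *The regular games of a given size form a relatively open subset of $\mathcal C$, on which $e^*$ is locally constant. The other games in $\mathcal C$ have Lebesgue measure zero. The reduced game of almost every supermodular game is regular.*

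*Proof.* See Appendix.

## 4. Average Behavior

**THEOREM 4.** *If the reduced game $G$ of a finite game $\Gamma$ is regular, then $\Gamma$ selects $e^*(G)$. In particular, almost every finite supermodular game selects a strict equilibrium.*

*Proof.* See Appendix.

Only the reduced game need be supermodular. Adding strictly dominated actions may change $c$ and $N$, but it cannot change the equilibrium selected.

With independent trembles as in [3], the process is a finite Markov chain that converges to a unique invariant distribution. Theorem 4 then also describes that distribution, and so the average over many independent villages at a late date.

Two ideas explain why mistakes give no shortcut. The first concerns a transition that uses a small proportion of mistakes over a bounded time. The agents who see few of them behave as they would in a slightly different game. The agents who see many are few. Their role can be taken over by a small extra group which keeps itself at $\bar e$ by meeting mostly its own members. Such a group costs little entropy, and it can be grown from a bounded number of agents.

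The second idea bounds the time. If the matching is unremarkable for long enough, play follows approximate best replies to the population average. We do not need this path to converge. In a slightly tilted game the population can stay above all slightly slowed copies of the path at once. It therefore reaches, at no cost, an equilibrium lying above the final part of the path.

## 5. Applications

The selected equilibrium can sometimes be found without computing any costs. The next result uses the dominance condition of Kajii and Morris [10], and does not require supermodularity.

**PROPOSITION 5.** *Let $\Gamma$ be any finite two player game and let $s^*\in R$. Suppose there are $q_1,q_2>0$, with $q_1+q_2<1$, such that $s_i^*$ is the unique best reply to every belief on $R_{-i}$ that gives $s^*_{-i}$ probability at least $q_i$. Then $\Gamma$ selects $s^*$.*

*Proof.* See Appendix.

Thus a strictly risk dominant equilibrium is selected in every $2\times2$ coordination game, symmetric or not, and in every game that reduces to one.

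Privacy of memory matters here. In the example of [3, Section 6] with a public record, $A$ is the best reply when more than a quarter of the $n$ agents played $A$ in the last period, so $A$ is risk dominant. Let agents err toward $B$ with probability $p<1/2$ and toward $A$ with probability $p^8$. The chance of leaving the basin of $B$ is at most $2^np^{2n}$, while the chance of leaving that of $A$ is at least $p^n$. Hence $B$ prevails in large populations. With long private memories the same mistakes, for small $p$, lead to $A$.

Assumption 3 has the right order of magnitude.

**PROPOSITION 6.** *Let a $2\times2$ game have strict equilibria $(A,A)$ and $(B,B)$, and let $0<p<1/2$. There is a constant $C$ such that the following holds for all $n$ and $k$. Suppose each agent independently plays $B$ with probability $p$, plays $A$ with probability $e^{-Cn}$, and otherwise best replies. Then, with probability one, $B$ is everyone's unique best reply outside a set of periods of upper density at most $2e^{-nk}$.*

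*Proof.* See Appendix.

## 6. Conclusion

When many agents learn from long private records, average behavior in a generic supermodular game can be predicted with almost no knowledge of their mistakes. The result concerns the very long run, since transitions take a time exponential in $nk$. We have not estimated $c$ and $N$, and outside Proposition 5 we characterize the equilibrium only by a variational problem. Whether a similar theorem holds for general games remains open.

## Appendix

We write $C$ for constants that do not depend on $n$, $k$, or the agents' behavior. "$\theta$-supported" means supported in $G^\theta$.

### Preliminaries

Write $\beta\preceq_x\beta'$ if $\beta(B)\le\beta'(B)+x$ for every increasing set $B$. By supermodularity and our scaling,

$$\text{if $a$ is $\theta$-supported by $\beta$ and $\beta\preceq_x\beta'$, then $a$ is $(\theta+x)$-supported by $\beta'$.}\tag{1}$$

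Choose $\kappa\in(0,1)$ so that $|u_i(a,b)-u_i(a',b)|>(m_i+1)\kappa$ whenever $a\neq a'$. For $|\theta|\le\kappa$, the games $G^\theta$ and $G$ rank actions in the same way against pure profiles. Moreover, for $e\in\mathcal E$:

(2a) If $\beta$ gives mass at most $\kappa$ to profiles not $\ge e_{-i}$, then $e_i$ is $\theta$-supported by $\beta$.

(2b) If $\beta$ gives mass at most $\kappa$ to profiles not $\le e_{-i}$, then no action above $e_i$ is $\theta$-supported by $\beta$.

Plans can be completed as follows.

(3) Suppose a plan from $e$ has actions at least $M$ during its last unit of time, where $BR(M)\ge M$. Let $g\ge e$ be an equilibrium with $g\not\ge M$. Then there is an ascent from $g$ to $(M\vee g)^+$ with the same seeds and the same cost.

To see this, start from $g$ and replace each action $a$ of pool $i$ by $\max(a,g_i)$. Beliefs rise, so the old actions remain supported, and $g_i$ is supported by (2a). Then append unit intervals on which $\rho_t=\mu$ and all types play the successive iterates of $BR$ from $M\vee g$.

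Next, divide each pool into a bounded number of classes, of sizes $n_\tau$. The *table* of a grouping lists the number $n_\sigma$ of groups with each tuple $\sigma$ of classes. Under Assumption 1 a given table has probability

$$\frac{n!/\prod_\sigma n_\sigma!}{\prod_i\big(n!/\prod_{\tau\text{ in pool }i}n_\tau!\big)}=\exp\{-nI(\rho)+O(\log (n+1))\},\qquad\rho(\sigma)=n_\sigma/n.\tag{4}$$

We have used the fact that a multinomial coefficient with $Q$ cells, whose proportions have entropy $h$, lies between $(n+1)^{-Q}e^{nh}$ and $e^{nh}$. We also use Pinsker's inequality $I(\rho)\ge2\|\rho-\mu\|^2$, where $\|\cdot\|$ is total variation distance. For both see [4].

### Proof of Lemma 1

Part (iii) is (3) with $M=f$.

For (ii), replace $\rho_t$ by $(1-x)\rho_t+x\mu$. Beliefs move by at most $x$, so by (1) we obtain an ascent in $G^x$. By convexity its cost is at most $1-x$ times the old cost.

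For positivity in (i), take an ascent with seed mass at most $\kappa/(4d)$. Let $t$ be the first time at which, in some pool $i$, the types playing above $e_i$ have mass greater than $\kappa/(2d)$. Before $t$, a group drawn from $\mu$ contains an action above $e$ with probability at most $\kappa/2$. By (2b), each type $\tau$ of pool $i$ that is not a seed and plays above $e_i$ at $t$ satisfies

$$\int_{\max(0,t-1)}^t\|\rho_s(\cdot\mid\tau)-\mu_{-i}\|\,ds\ge\kappa/2 .$$

These types have mass at least $\kappa/(4d)$. So the integral of $\|\rho_s-\mu\|$ over this interval is at least $\kappa^2/(8d)$. By the inequalities of Pinsker and Jensen, the cost is at least $\kappa^4/(32d^2)$.

For finiteness, start with a *colony* of seeds of mass $s_0$ in each pool, and put $s_{j+1}=\min\{1,(1+\kappa/d)s_j\}$. During $[j,j+1)$ the colony has mass $s_j$ and plays $\bar e$, while everyone else plays $e$. In each pool a mass $s_{j+1}-s_j$ of outsiders are *pupils*. Each pupil is grouped with $d-1$ colony members. The remaining colony members are grouped together, as are the remaining outsiders. At time $j+1$ the pupils join the colony. The plan ends one unit after the colony reaches mass one.

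A colony member sees a profile other than $\bar e_{-i}$ with probability at most $\kappa$, so (2a) shows that this is an ascent. Its types are the dates of joining, drawn independently within the three classes. Hence $I(\rho_t)$ is at most the sum over pools of the entropies of the class proportions. Using $-s\log s\le\sqrt s$ and $-(1-s)\log(1-s)\le s$,

$$I(\rho_t)\le4d\sqrt{s_j}.\tag{5}$$

The sum of these bounds is bounded independently of $s_0$. ∎

### Proof of Lemma 2

For $\lambda>0$ we define a continuous time chain on $\mathcal E$. For each pair $e<f$, at rate $\exp\{-\lambda V(e,f)\}$, apply the map that sends $g$ to $(g\vee f)^+$ if $g\ge e$, and fixes $g$ otherwise. For pairs $e>f$ use the corresponding maps in the reversed order. All these maps preserve order.

By Lemma 1(iii), a map that moves $g$ to $g'$ has rate at most $\exp\{-\lambda V(g,g')\}$, and one such map has exactly this rate. The Markov chain tree theorem [7, Chapter 6] states that the stationary probability $\pi(e)$ is proportional to the sum, over $e$-trees, of the product of the jump rates along the edges. So, as $\lambda\to\infty$, $\pi(e)$ is bounded away from zero on $\mathcal S(G)$ and is exponentially small elsewhere.

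Use primes for $G'$. Suppose $a\in\mathcal S(G)$, $a'\in\mathcal S(G')$, and $a\not\le a'$. The sets $\{g\ge a\}$ and $\{g\le a'\}$ are disjoint. Let $t_\uparrow$ be the expected time to reach the first from $a'$, and $t_\downarrow$ the expected time to reach the second from $a$.

Cut the path into cycles running from the second set to the first and back. By monotonicity a cycle has expected length at least $t_\uparrow$. Its expected time at $a$ is at most $t_\downarrow$. Thus $\pi(a)\le t_\downarrow/t_\uparrow$, and symmetrically $\pi'(a')\le t'_\uparrow/t'_\downarrow$.

For some $x>0$ the primed upward rates are at least $e^{\lambda x}$ times the unprimed ones, and the primed downward rates are no larger. By sharing clocks, the primed chain can be kept above the unprimed chain. It can also be kept above the unprimed chain run $e^{\lambda x}$ times as fast. So $t_\downarrow\le t'_\downarrow$ and $t'_\uparrow\le e^{-\lambda x}t_\uparrow$. Hence $\pi(a)\pi'(a')\le e^{-\lambda x}$, a contradiction for large $\lambda$. ∎

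### Proof of Theorem 3

Let $G$ be regular, with $\mathcal S(G^{\pm\theta})=\{e^*\}$ for a small $\theta>0$. If the payoffs of $G'\in\mathcal C$ are within $x$ of those of $G$, an action that is $\theta'$-supported in either game is $(\theta'+2x)$-supported in the other. For small $x$ and $|\theta'|\le\theta/2$, Lemmas 1 and 2 therefore place $\mathcal S(G'^{\,\theta'})$ between $\mathcal S(G^{-\theta})$ and $\mathcal S(G^\theta)$. So $G'$ is regular, with the same $e^*$.

Now take any $G\in\mathcal C$. By the same lemmas, for $-\kappa<\theta<\theta'<\kappa$ every element of $\mathcal S(G^\theta)$ lies below every element of $\mathcal S(G^{\theta'})$. Since $\mathcal E$ is finite, $G^\theta$ is regular for all but finitely many $\theta$ in this interval. Each line $\{G^\theta\}$ thus contains only countably many irregular members of $\mathcal C$, and by Fubini's theorem they form a null set.

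Finally, almost every supermodular game has no ties, so that its reduced game is in $\mathcal C$. There are finitely many possible sets $R$. For each, restriction of payoffs to $R$ is a coordinate projection, under which the preimage of a null set is null. ∎

### A one-sided bound

Theorem 4 and Proposition 5 follow from one statement. Give each action in $S_i$ a *label* in $\{1,\dots,m_i\}$, with label 1 for actions outside $R_i$. Say that $\Gamma$ *dominates* $G\in\mathcal C$ if:

- for every belief on $R_{-i}$, every best reply in $\Gamma$ has a label at least as high as some best reply in $G$ to the labeled belief;
- exactly one action $\bar s_i\in R_i$ has label $m_i$.

Then $\bar s$ is a strict equilibrium of $\Gamma$. From now on order and support refer to labels.

**PROPOSITION A.** *Let $\Gamma$ dominate $G$, and let $0<\theta\le\kappa$ and $\xi>0$. Suppose every element of $\mathcal S(G^{-\theta})$ is at least $e^\circ\in\mathcal E$. There are $c$ and $N$ such that, for $n,k\ge N$ and under Assumptions 1–3, the following holds with probability one for each agent. Outside a set of periods of upper density at most $e^{-ck}$, his belief gives mass at least $1-\xi$ to profiles in $R_{-i}$ that are at least $e^\circ_{-i}$.*

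We first fix constants. Choose $0<\gamma<\min(\xi,\theta/6)$ so that $\bar s_i$ is the unique best reply to any belief giving $\bar s_{-i}$ mass at least $1-2\gamma$. Put $\zeta=\gamma/10$, and take an integer $L$ with $\gamma L\ge3+\sum_im_i$. By Lemma 1 there is $\varepsilon>0$ such that

$$\begin{aligned}V_{-3\gamma}(e,f)+2\varepsilon&\le V_{-\theta}(e,f)&&\text{for }e<f,\\ V_{-6\gamma}(e,f)-2\varepsilon&\ge V_{-\theta}(e,f)&&\text{for }e>f.\end{aligned}\tag{6}$$

Let $K\ge1$ exceed all these costs. Next we fix finitely many ascents, as described in the proof of Lemma A4. The remaining constants are chosen in the order

$$\eta,\quad T,\quad\delta,\quad c,\quad N.$$

Of these, $\eta$, $\delta$, and $c$ are sufficiently small, and the integers $T$ and $N$ sufficiently large, given their predecessors. In particular $\delta\le\eta$.

Divide time into *epochs* of $k$ periods. All probability bounds below hold conditionally on any history up to the start of an epoch.

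A play is *low* if it is below some action that is $(-\gamma)$-supported by the agent's belief. An epoch is *clean* if at most $\delta nk$ of its plays are low or outside $R$.

**LEMMA A1.** *There are $J$ and $\delta_0>0$ with the following properties. Call an epoch calm if it contains at most $\delta_0nk$ mistakes. An epoch is clean if it and its $J$ predecessors are calm. An epoch fails to be calm with probability at most $e^{-Knk}$.*

*Proof.* Take $J$ with $R^J=R$. A best reply to a belief on $R_{-i}$ is not low, because in $G$ a $(-\gamma)$-supported action strictly beats every lower action. By compactness there is $\kappa_1>0$ such that, for $j\le J$, a best reply to a belief with mass at most $\kappa_1$ outside $R^j_{-i}$ lies in $R_i^{j+1}$, and is not low if $j=J$.

Let $x_j(t)$ count the plays outside $R^j$ in epoch $t$, and let $y(t)$ count the mistakes. A play is seen by $d-1$ agents and remembered for $k$ periods. Hence

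$$x_{j+1}(t)\le y(t)+(d/\kappa_1)\big(x_j(t-1)+x_j(t)\big).$$

For $j=J$ the right side also bounds the number of low plays. Since $x_0=0$, the first claim follows for small $\delta_0$.

The number of mistakes in an epoch is stochastically at most $dcnk$ plus a binomial variable with parameters $dnk$ and $c$. The latter exceeds $\delta_0nk/2$ with probability at most $2^{dnk}c^{\delta_0nk/2}$. This gives the second claim for small $c$. ∎

We shall sometimes divide the pools into a bounded number of classes, and draw each grouping uniformly from those with a prescribed table. A *test* specifies, for each class and each period of an epoch, an event concerning the classes and actions of the other members of an agent's group. We use a bounded number of tests. They always include "the observed profile lies in $B$" for every set $B$.

An agent is *typical* in an epoch if, for every test and every initial segment of the epoch, his number of passes is within $\zeta k$ of the average for his class. On final segments the difference is then at most $2\zeta k$.

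When no classes are mentioned, the classes are the pools, and only the tests on observed profiles are used. An epoch is *quiet* if at most $\eta n$ agents are atypical in this sense.

**LEMMA A2.** (i) *With any prescribed tables, a given agent is atypical with probability at most $Ce^{-2\zeta^2k}$.*

(ii) *Under Assumption 1 an epoch fails to be quiet with probability at most $e^{-c_1nk}$, where $c_1>0$ depends only on $\Gamma$, $\gamma$, and $\eta$.*

*Proof.* Condition on the past, the current actions, and the grouping up to permutations of one class. The members of that class then receive their partners by sampling without replacement. By Hoeffding [9], the centered number $Y$ of passes among at most $z$ given members satisfies $Ee^{sY}\le e^{s^2z/8}$. With $z=1$, the maximal inequality for supermartingales gives (i).

If the epoch is not quiet, there are a pool, a test, and $z=\lceil\eta n/C\rceil$ agents of that pool, each of whom exceeds the average by more than $\zeta k$ on some initial segment. (A shortfall is an excess for the complementary test.) For fixed agents and segments, the same moment bound shows that this has probability at most $e^{-2z\zeta^2k}$. There are at most $C(k+1)^n$ choices, so (ii) follows for large $k$. ∎

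The next lemma is deterministic. It says that a few deviations from intended behavior do not multiply.

**LEMMA A3.** *During an epoch let a set of agents, $n'$ from each pool, be grouped only among themselves. Let their classes have size at least $\nu n'$, where $\eta\le\gamma\nu/40$. Designate some plays as faulty, call an observation spoiled if it includes a faulty play, and suppose that being spoiled is a test.*

*Let $X$ be a set of at most $3\eta n'$ of these agents that includes the atypical ones. Suppose there are at most $2\eta n'k$ occasions on which an agent outside $X$ makes a faulty play after at most $\gamma k/4$ spoiled observations in the epoch.*

*Then at most $5\eta n'k$ plays are faulty, and no typical agent receives more than $\gamma k/4$ spoiled observations.*

*Proof.* If the second conclusion holds up to the start of a period, the first holds up to its end. A faulty play spoils at most one observation in each class. So at the end of the period a typical agent has received at most $5\eta k/\nu+\zeta k\le\gamma k/4$ spoiled observations. The result follows by induction. ∎

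The state is *above* $e\in\mathcal E$ if all but $\eta n$ agents have at most $\gamma k$ memory entries that are not $\ge e_{-i}$.

Suppose this holds at the start of a clean epoch. Let $n'\ge n/2$ agents from each pool, forming one class in each pool, be grouped among themselves, and let at most $\eta n'$ of them be atypical. Call plays below $e_i$ faulty, and put in $X$ the atypical agents and the initial exceptions. By (2a), the occasions counted in Lemma A3 are low plays. Therefore:

(7) At most $5\eta nk$ plays of these agents are below $e$, and each typical one ends the epoch with at most $\gamma k$ entries not $\ge e_{-i}$. In particular, a clean and quiet epoch keeps the state above $e$.

At the start of an epoch, call $e$ *valid* if $e=\underline e$, or if the state is above $e$ and the last $J$ epochs were calm.

### Upward moves

**LEMMA A4.** *There is $H=\lceil C\log n\rceil$ with the following property. Let $e$ be valid and let $f>e$. With probability at least*

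$$\exp\{-nk(V_{-3\gamma}(e,f)+\varepsilon)\},$$

*the next $2H$ epochs are calm, the state is above $e$ at the end of each, and it is above $f$ at the end of each from the $H$th onward.*

*Proof.* Put $s_0=\lceil4d/\gamma\rceil$ and $s_{j+1}=s_j+\lfloor\gamma s_j/(4d)\rfloor$, stopping when $s_j\ge zn$. Growth is geometric, so we can choose $0<z\le1/8$, depending only on $\gamma$, $\varepsilon$, and $d$, such that $\sum_j4d\sqrt{s_j/n}\le\varepsilon/4$ for large $n$.

Fix an ascent from $e$ to $f$ in $G^{-3\gamma}$ with seed mass at most $z/2$ and cost at most $V_{-3\gamma}(e,f)+\varepsilon/4$. By continuing with $f$ and $\rho_t=\mu$, we may take its length to be an integer. These are the ascents fixed before $\eta$.

We prescribe the following schedule.

1. For one epoch, $s_0$ agents from each pool who satisfy Assumption 3 play $\bar s$ and are grouped among themselves. They form the colony.
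2. In successive epochs the colony grows from $s_j$ to $s_{j+1}$ members per pool. Groups are formed as in the proof of Lemma 1(i), and the pupils are ordinary agents.
3. The agents are divided into classes of sizes $n\mu_i(\tau)+O(1)$, one for each type of the ascent, with the seeds taken from the colony. In period $r$ of this phase, counted from zero, the table is $n\rho_{r/k}+O(1)$. Such a table is obtained by rounding $(n-C)\rho_{r/k}$ down and grouping the remaining agents arbitrarily.
4. After the ascent, groupings are unrestricted.

For a suitable $H$ and large $n$, the first three phases take at most $H$ epochs and the second takes at least $J$.

Let $P$ be the true law. Let $P'$ be the law under which the actions in phase 1 are forced, groupings are uniform given their prescribed tables, and all other conditional probabilities are unchanged. By Assumption 3, (4), and (5), every history of positive $P'$-probability has

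$$P/P'\ge\exp\big\{-nk\big(cds_0+V_{-3\gamma}(e,f)+\varepsilon/2+o(1)\big)\big\},\tag{8}$$

where $o(1)\to0$ as $\min(n,k)\to\infty$.

In each epoch the population consists of one or two parts that are grouped separately. Call the epoch successful if:

- it is calm;
- each part, of size $n'$ per pool, has at most $\eta n'$ atypical agents;
- in phase 2, the colony makes at most $2\eta n'k$ mistakes, $n'$ being the size per pool of its part.

Under $P'$ each epoch is successful with conditional probability at least $1/2$. This follows from Lemmas A1 and A2(i) and Markov's inequality; the forced plays add at most $ds_0k$ mistakes. All $2H$ epochs are therefore successful with $P'$-probability at least $2^{-2H}$. For small $c$ and large $N$, (8) gives the required $P$-probability.

It remains to check that successful epochs have the stated effect. If $e\ne\underline e$ they are all clean, and (7) applies to the part not containing the colony in phases 1 and 2. If $e=\underline e$, nothing is required of that part. In both cases the epochs are clean from phase 3 onward.

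After phase 1 the colony remembers only $\bar s_{-i}$. In phase 2, call a play faulty if it is made by a colony member and differs from $\bar s_i$. Add the test "my group contains a pupil." Suppose inductively that all but $\eta s_j$ colony members begin the epoch with at most $\gamma k$ entries other than $\bar s_{-i}$. Put the exceptions and the atypical agents in $X$.

A typical colony member meets a pupil at most $(\gamma/4+\zeta)k$ times. So a colony member outside $X$ who has had at most $\gamma k/4$ spoiled observations gives $\bar s_{-i}$ mass at least $1-2\gamma$. His faulty plays are then mistakes, and Lemma A3 applies with $\nu=\gamma/(16d)$. Every typical colony member or pupil ends with at most $\gamma k$ entries other than $\bar s_{-i}$. This continues the induction, and the state remains above $e$.

In phase 3, call a play faulty if it is below the action that the ascent assigns to the agent's type. Add the tests "the actions assigned to my partners lie in $B$." Let $X$ consist of the agents who are atypical in the current epoch or the previous one.

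Consider an agent of type $\tau$ outside $X$ who has had at most $\gamma k/4$ spoiled observations in the current epoch. Compare his belief $\beta$ with $\beta_\tau(r/k)$ on an increasing set. Entries from the current epoch give a shortfall of at most $\gamma/4+\zeta+o(1)$. Older entries give at most $\gamma$ in the first epoch of the phase, and inductively at most $\gamma/4+2\zeta+o(1)$ in later ones. Thus $\beta_\tau(r/k)\preceq_{2\gamma}\beta$.

By (1) his assigned action is $(-\gamma)$-supported, so his faulty plays are low. Lemma A3 applies, with $\nu$ equal to half the smallest mass of a type. The state is above $e$ after each epoch of the phase, and above $f$ after the last. In phase 4 it remains above $f$ by (7). ∎

### Downward moves

Starting at the beginning of any epoch, let $t^*$ be the number of epochs until $L+2$ consecutive quiet epochs have been completed. By Lemma A2(ii),

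$$P(t^*>T)\le\big((L+2)e^{-c_1nk}\big)^{\lfloor T/(L+2)\rfloor}.$$

Choose $T$ so that this is at most $e^{-Knk}$ for large $n$ and $k$.

**LEMMA A5.** *Let the state be above $e$. Let $F$ be the event that $t^*\le T$ and all epochs up to $t^*$ are clean. On $F$ one can define, from the history up to $t^*$, an equilibrium $g\le e$ such that the state at $t^*$ is above $g$. For each $f<e$,*

$$P(F,\ g=f)\le\exp\{-nk(V_{-6\gamma}(e,f)-\varepsilon)\}.$$

*Proof.* In order to work with ascents, reverse the order of labels throughout this proof. Initially, then, all but $\eta n$ agents have at most $\gamma k$ entries not $\le e_{-i}$. Call a play *high* if it exceeds every action $\gamma$-supported by the agent's belief. Such a play was low in the original order, so on $F$ each epoch has at most $\delta nk$ high plays.

We construct $g\ge e$ and, if $g\ne e$, an ascent from $e$ to $g$ in $G^{6\gamma}$. Measure time in epochs, with each period occupying an interval of length $1/k$. Place the origin so that the final quiet epochs cover $[-2,L)$. The history then starts at a time $-t_0$, where $2\le t_0\le T$.

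*(i) A path bounding play.* For $t\in[-1,L)$, let $b_i(t)$ be the highest action that is $2\gamma$-supported by the average belief of pool $i$ in the current period. In each such period, all but $2\eta n$ agents have beliefs within $3\zeta$ of the average. By (1) their plays are at most $b_i(t)$ unless they are high.

Let $y_i(t)$ be the distribution of the profiles observed by pool $i$ at $t$. For every interval $Z\subseteq[-1,L)$ of length at most one, and every increasing set $B$, we get

$$\int_Zy_i(s)(B)\,ds\le\int_Z\mathbf 1\{b_{-i}(s)\in B\}\,ds+4\eta.\tag{9}$$

Hence, for $0\le t<L$, the action $b_i(t)$ is $3\gamma$-supported by the distribution of $b_{-i}$ over $[t-1,t)$.

*(ii) The equilibrium $g$.* For integers $j$ with $(1-\gamma)(L+1)\le j\le L-1$, let $M^j$ be the coordinatewise maximum of $b$ on $[j,L)$. This sequence is nonincreasing and has more than $\sum_im_i$ terms. So $M^{j-1}=M^j$ for some $j$. Take the first such $j$ and call this profile $M$.

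Each $M_i$ equals $b_i(t)$ for some $t\ge j$, and $b\le M$ on $[t-1,t)$. Thus $M_i$ is $3\gamma$-supported by $M_{-i}$, and $BR(M)\ge M$. Put $g=(M\vee e)^+$. By (9), an agent who is typical in the last epoch has at most $(4\eta+\zeta)k\le\gamma k$ entries not $\le g_{-i}$, as required.

*(iii) A path reaching $M$.* Put $\tilde b=b$ on $[-1,0)$. For $0\le t<L+1$ put

$$\tilde b(t)=\max\{b(s):(1-\gamma)t\le s\le t,\ s<L\},$$

the maximum being coordinatewise. This is a right continuous step function, and $\tilde b\ge M$ on $[L,L+1)$.

We claim that, for $t\ge0$, the action $\tilde b_i(t)$ is $4\gamma$-supported by the distribution of $\tilde b_{-i}$ over $[t-1,t)$. Write $\tilde b_i(t)=b_i(s)$ with $s$ in the above range, and put $w=\max(0,t-s-\gamma)$. Either $w=0$ or $w\le\gamma(t-1)$. In both cases

$$\tilde b(v)\ge b(v-w)\qquad\text{for }t-1\le v<s+w.$$

These $v$ lie in $[t-1,t)$. The points $v-w$ cover $[s-1,s)$, except for an interval of length at most $\gamma$. The claim follows from (i) and (1).

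*(iv) Types.* Cut each epoch before time $-1$ into at most $2/\gamma+1$ runs of at most $\gamma k$ periods. An agent's *ceiling* in a run is the highest action that is $2\gamma$-supported by his belief at the start of the run. During the run his belief moves by at most $\gamma$. So his plays are at most his ceiling unless they are high, and his ceiling remains $3\gamma$-supported.

An agent's type records three things: his list of ceilings, whether he was one of the initial exceptions, and whether he was typical in $[-2,-1)$. The number of possible types is at most a constant $Q$ independent of $n$ and $k$. The initial exceptions are the seeds. On $[-t_0,-1)$, let each type play its ceiling, and let $n\rho_t$ be the realized table of types.

Call a type *bad* if its members receive on average more than $\gamma k$ observations containing a high play before time $-1$. In each pool the bad types have mass at most $z^2$, where now $z=\sqrt{\delta T/\gamma}$.

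If $\tau$ is not bad, the average belief of its members is $\preceq_{2\gamma+1/k}\beta_\tau(t)$. One $\gamma$ allows for initial memories and the other for high plays. Support is defined by linear inequalities, so the common ceiling is $3\gamma$-supported by this average belief. It is therefore $6\gamma$-supported by $\beta_\tau(t)$.

*(v) Replacing the bad types.* Let the bad types play the lowest action, which is always supported. Multiply all masses by $1-z$, and add to each pool a seed type $*$ of mass $z$ that plays the highest action.

Call a tuple bad if it contains a bad type. Bad tuples have mass at most $dz^2$ under both $\rho_t$ and $\mu$. Define $\rho'_t$ as follows.

- A tuple $\sigma$ that is not bad receives mass $(1-z)\rho_t(\sigma)$.
- A bad tuple $\sigma$ contributes $(1-z)\rho_t(\sigma)$ to each of the $d$ tuples obtained by keeping one coordinate and replacing the others by $*$.
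- The tuple $(*,\dots,*)$ receives the remaining mass.

For small $z$ this is a distribution with the required marginals. The beliefs of types that are not bad can only rise. Type $*$ sees a profile other than the highest with probability at most $d^2z\le\kappa$, so its action is supported by (2a).

We now bound the cost. Since $x\log x\ge-1$, the bad tuples contribute at least $-dz^2$ to $I(\rho_t)$. The tuples without $*$ therefore contribute at most $I(\rho_t)+dz^2-d\log(1-z)$ to $I(\rho'_t)$. The tuples containing $*$ have total mass at most $dz$, and density at most $z^{1-d}$ relative to the product of the new marginals. Thus

$$I(\rho'_t)\le I(\rho_t)+\omega(z),\qquad\omega(z)=dz^2-d\log(1-z)+d^2z\log(1/z).$$

Note that $\omega$ does not depend on the number of types.

*(vi) Completing the ascent.* From time $-1$ onward use the product of the marginals, which costs nothing. On $[-1,0)$, let the original types that are not bad and were typical in $[-2,-1)$ play $b$. Let the other types, whose mass in each pool is at most $\eta+2z$, play the lowest action.

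For a type that plays $b$, compare the realized average belief of its pool with its belief in the plan, on an increasing set. Times before $-1$ give a shortfall of at most $2\zeta+\gamma$. By (9), later times give at most $4\eta+d(\eta+2z)$. Including errors of order $1/k$, the total is at most $2\gamma$. So $b_i(t)$ is $4\gamma$-supported.

On $[0,L+1)$, let every type play $\tilde b$. By (iii), and since $d(\eta+2z)\le\gamma$, these actions are $5\gamma$-supported. If $g\ne e$, then (3) turns this plan into an ascent from $e$ to $g$ in $G^{6\gamma}$. Its seed mass is at most $\eta+z$, and its cost is at most

$$\int_{-t_0}^{-1}I(\rho_t)\,dt+T\omega(z).$$

*(vii) The probability.* Choose $\eta$ so that, for every pair $e<f$, all ascents in $G^{6\gamma}$ with seed mass at most $2\eta$ cost at least $V_{6\gamma}(e,f)-\varepsilon/3$. Given $T$, choose $\delta$ so that $z\le\eta$ and $T\omega(z)\le\varepsilon/3$.

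On $F\cap\{g=f\}$ there is then an assignment of the agents to $Q$ types under which the tables $n\rho^{(r)}$ of the first $Tk$ periods satisfy

$$\sum_rnI(\rho^{(r)})\ge nk\big(V_{6\gamma}(e,f)-2\varepsilon/3\big).$$

For a fixed assignment the tables are independent. There are polynomially many possible tables, so (4) gives $Ee^{nI(\rho^{(r)})}\le(n+1)^C$. By Markov's inequality and a union over assignments, the probability is at most

$$Q^{dn}(n+1)^{CTk}\exp\{-nk(V_{6\gamma}(e,f)-2\varepsilon/3)\}.$$

This gives the stated bound when $n$ and $k$ are both large. ∎

### Proof of Proposition A

Take the chain in the proof of Lemma 2 for the game $G^{-\theta}$, with $\lambda=nk$. Let $\mathcal L$ be its generator and $P_t$ its semigroup. Let $\chi$ be the indicator of $\{e:e\not\ge e^\circ\}$, and let $\bar\chi$ be its stationary mean. By hypothesis $\bar\chi$ is exponentially small in $nk$. Since the chain is monotone, the function

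$$h=\int_0^\infty(P_t\chi-\bar\chi)\,dt$$

is nonincreasing on $\mathcal E$. It satisfies $\mathcal Lh=\bar\chi-\chi$. For $e\ne\bar e$, let $f(e)$ maximize $\exp\{-nkV_{-\theta}(e,f)\}\,(h(e)-h(f))$ over $f>e$.

Return to the learning process. A *trial* from a valid $e$ lasts $\min(t^*,T)$ epochs. Its outcome is given by the first of these cases that applies:

- $e$, if $e=\underline e$, or if all its epochs are calm and the final state is above $e$;
- the equilibrium $g$ of Lemma A5, if all its epochs are calm and $t^*\le T$;
- $\underline e$ otherwise.

By Lemmas A1 and A5, the outcome is valid at the end of the trial.

A *round* from $e$ repeats trials until an outcome differs from $e$ or at least $H$ epochs have passed. For large $n$ it lasts at most $2H$ epochs. If an outcome differs from $e$, that outcome is the result of the round. Otherwise the result is $f(e)$ if this is defined and valid, and $e$ if not. Starting from $\ell_0=\underline e$, let $\ell_{j+1}$ be the result of the round from $\ell_j$.

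A round contains at most $H$ trials. By Lemma A5 and (6), for $f<e$ its result is $f$ with conditional probability at most

$$H\Big(\exp\{-nk(V_{-6\gamma}(e,f)-\varepsilon)\}+(T+1)e^{-Knk}\Big)\le\exp\{-nkV_{-\theta}(e,f)\}.$$

On the event of Lemma A4 with $f=f(e)$, the result is $f(e)$. By (6) this has conditional probability at least $|\mathcal E|^2\exp\{-nkV_{-\theta}(e,f(e))\}$.

There are fewer than $|\mathcal E|^2$ upward maps, and one that sends $e$ to $f$ has rate at most $\exp\{-nkV_{-\theta}(e,f)\}$. By the choice of $f(e)$ and the monotonicity of $h$,

$$E\big[h(\ell_{j+1})-h(\ell_j)\mid\text{past}\big]\le\mathcal Lh(\ell_j)=\bar\chi-\chi(\ell_j).$$

By the strong law for bounded martingale differences, the rounds with $\ell_j\not\ge e^\circ$ have upper density at most $\bar\chi$ almost surely. By the same law, the epochs that are not both calm and quiet have upper density at most $e^{-Knk}+e^{-c_1nk}$.

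Call an epoch *good* if it belongs to a round with $\ell_j\ge e^\circ$, and it and its $2H+J$ predecessors are calm and quiet. Since $H=O(\log n)$, the other epochs have upper density at most $e^{-c_2nk}$ for some $c_2>0$ not depending on $c$. A good epoch is clean, and by (7) it has at most $5\eta nk$ plays below $e^\circ$.

Suppose two consecutive epochs are good and an agent is typical in both. Throughout the second, his belief gives mass at most $2(5\eta+\delta)+3\zeta<\xi$ to profiles that are outside $R_{-i}$ or not $\ge e^\circ_{-i}$. By Lemma A2(i) and the strong law, his remaining periods have upper density at most $2e^{-c_2nk}+Ce^{-2\zeta^2k}$. For small $c$ and large $N$ this is at most $e^{-ck}$. ∎

### Proof of Theorem 4

The game $\Gamma$ dominates its reduced game $G$. With the labels on $R$ reversed, it also dominates $G$ with its order reversed. Choose $\theta\in(0,\kappa]$ with $\mathcal S(G^{\pm\theta})=\{e^*\}$, and apply Proposition A in both orders with $e^\circ=e^*$.

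Outside a set of periods of upper density at most $2e^{-ck}$, an agent's belief gives $e^*_{-i}$ mass at least $1-2\xi$. Best replies to $e^*_{-i}$ lie in $R_i$, so $e^*$ is strict in $\Gamma$. For small $\xi$, therefore, $e_i^*$ is his unique best reply. Reducing $c$ and increasing $N$ removes the factor 2. The last assertion follows from Theorem 3. ∎

### Proof of Proposition 5

Give $s_i^*$ label 2 and all other actions label 1. Then $\Gamma$ dominates the $2\times2$ game $G\in\mathcal C$ with

$$u_i(2,b)-u_i(1,b)=\mathbf 1\{b=2\}-q_i .$$

We compare $G$ with its mirror image, a device used by Pęski [18]. Put $x=1-q_1-q_2>0$. In $G^\theta$, player $i$ is indifferent when action 2 has probability $q_i-\theta$. Reversing the order and exchanging the players turns these thresholds into $q_i+x+\theta$, which are those of $G^{-x-\theta}$. So for small $|\theta|$, Lemma 1 gives

$$V_\theta(\underline e,\bar e)\le(1-x-2\theta)\,V_{-x-\theta}(\underline e,\bar e)<V_{-x-\theta}(\underline e,\bar e)=V_\theta(\bar e,\underline e).$$

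Hence $\mathcal S(G^\theta)=\{\bar e\}$. Apply Proposition A with $e^\circ=\bar e$ and small $\xi$. ∎

### Proof of Proposition 6

Choose $q>0$ so that $B$ is the unique best reply to any memory with fewer than $qk$ entries $A$. Represent behavior by independent draws of "play $B$," "play $A$," or "best reply."

Look back from a given period over $W=\lceil nk\,p^{-2nk}\rceil$ blocks of $k$ periods. With probability at least $1-e^{-nk}$, some block contains only draws of "play $B$." After that block, $B$ remains everyone's unique best reply unless some $k$ consecutive periods contain at least $qk$ draws of "play $A$." This has probability at most $Wk\,2^{2nk}e^{-Cqnk}$, which for large $C$ is at most $e^{-nk}$ for all $n$ and $k$. The ergodic theorem for the independent draws completes the proof. ∎
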